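# Identification and Estimation of Nonlinear Composite Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision medicine often requires several outcomes to be balanced, and the balance can be learned from the decisions of clinicians who imperfectly maximize expected utility. The existing method for doing so takes the utility to be a weighted average of the outcomes. We ask what the decisions reveal when the utility is an arbitrary monotone function. We assume that outcomes are normal and that treatment changes only their mean, so no clinician ever chooses between a safer and a riskier treatment. Nevertheless, if the residual variance differs across patients, the decisions identify the entire utility, including its attitude toward risk. There is exactly one exception: monotone functions of a fixed weighted average. If the variance is constant, we show that identification persists for a large class of nonsmooth utilities. The two cases differ statistically. With varying variance, a nonparametric maximum pseudo-likelihood estimator recovers the expected utility function at nearly the parametric rate. With constant variance, no polynomial rate is attainable uniformly.

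## 1. Introduction

A treatment that improves one outcome often worsens another. In bipolar disorder, for example, relief from depression must be weighed against mania. An optimal individualized treatment rule is then defined only after the outcomes have been combined into a utility. The utility may be elicited from experts (Thall et al., 2002) or from patients (Butler et al., 2018). Luckett, Laber and Kosorok (2017) proposed instead to learn it from observational data, on the premise that clinicians try, with imperfect success, to choose the treatment with the larger expected utility. They introduce a general utility $u(y,z)$ and then specialize to weighted averages, with fixed or patient-specific weights. We ask how much of a general $u$ the decisions reveal.

One would expect them to reveal only indifference curves. In the usual regression models, treatment shifts the mean of the outcomes and leaves their spread alone. With one outcome, every increasing utility then leads to the same decisions. With several outcomes and no noise, all increasing transformations of $u$ lead to the same decisions, although they express different attitudes toward risk (Kihlstrom and Mirman, 1974). This missing information is needed to evaluate a new treatment whose outcomes are more, or less, variable than the old ones.

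We show that this expectation is wrong when there are at least two outcomes and they are noisy. Under a local support condition, we prove three results.

1. If the residual variance varies across patients, the utility is identified up to location and scale if and only if it is *not* a function of a fixed weighted average. Thus the fixed-weight model is precisely the case in which the decisions leave risk attitude undetermined.
2. If the variance is constant, nonsmooth utilities are still typically identified. One example is any additive utility that involves two or more outcomes and has a kink.
3. In the first case, the expected utility function can be estimated at rate $n^{-1/2+\eta}$ for every $\eta>0$, given a parametric model for the outcomes. In the second, there is a lower bound of order $n^{-C/\log\log n}$.

Other work recovers cardinal utility from choices among prospects that differ in risk (Dybvig and Polemarchakis, 1981; Chambers et al., 2023; Chen and Liu, 2026). Alternatively, all candidate utilities can be restricted to be additive (Debreu, 1960). We need neither device. Malevergne and Rey (2010) characterize the utilities whose rankings of risks are unaffected by a background risk. We use a background risk, namely the regression error, as the source of identification. In inverse reinforcement learning (Ng and Russell, 2000), observing several environments is known to reduce ambiguity (Cao et al., 2021). The closest result there is that of Lazzati and Metelli (2025), who identify a utility of a scalar return from the optimal policies in all environments. Our estimator is of maximum score type (Manski, 1975; Matzkin, 1993; Chen et al., 2014; Chambers et al., 2023).

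Our starting point is that normal expected utility solves the heat equation, a fact used by Chipman (1973). Related rigidity questions concern solutions with stationary level surfaces (Magnanini and Marini, 2015) and the recovery of a function from the zeros of its Gaussian smoothings (Allen and Kon, 2014). For constant variance we use classical ideas on the composition of entire functions (Pólya, 1926; Stein, 1956).

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The appendices contain the proofs and an extension to non-normal errors.

## 2. Pseudo-likelihood Estimation of Nonlinear Utility Functions

We observe $n$ independent copies of $(X,A,Y)$. Here $X$ is a covariate vector, $A\in\{-1,1\}$ is the treatment, and $Y\in\mathbb R^K$ holds $K\ge2$ outcomes, coded so that larger is better. Let $Y^*(a)$ be the vector of potential outcomes under treatment $a$.

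**Assumption 1.** $Y=Y^*(A)$, and $\{Y^*(-1),Y^*(1)\}$ is independent of $A$ given $X$.

**Assumption 2.** Given $X=x$ and $A=a$, $Y$ is normal with mean $Q(x,a)$ and covariance $s(x)\Sigma$, where $s(x)>0$ and $\Sigma$ is positive definite.

A *utility* is a nonconstant, coordinatewise nondecreasing function $u:\mathbb R^K\to\mathbb R$ with $|u(y)|\le Ce^{C\|y\|}$ for some $C$. It need not be continuous or concave. We do not distinguish utilities that agree almost everywhere. With $\varepsilon\sim N(0,\Sigma)$, define
$$
v_u(y,s)=\mathbb E\,u(y+\sqrt s\,\varepsilon),\qquad D_u(y,y',s)=v_u(y,s)-v_u(y',s).
$$
Let $T(x)=\{Q(x,1),Q(x,-1),s(x)\}$. The optimal rule for $u$ is $d_u(x)=\operatorname{sign}D_u\{T(x)\}$, with $\operatorname{sign}0=1$. We write $u_0$ for the true utility, and $v_0,D_0$ for the associated functions.

**Assumption 3.** For some $\gamma>0$, the unknown function $\rho(x)=\Pr\{A=d_{u_0}(x)\mid X=x\}$ takes values in $[1/2+\gamma,\,1-\gamma]$.

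It follows that $d_{u_0}(X)=\operatorname{sign}\mathbb E(A\mid X)$. A utility $u$ is therefore compatible with the distribution of the data exactly when
$$
\operatorname{err}(u)=\Pr\{d_u(X)\ne d_{u_0}(X)\}
$$
is zero. We call $u_0$ *identified* if every utility with $\operatorname{err}(u)=0$ equals $au_0+b$ for some $a>0$ and $b$. No choice data could reveal more.

### 2.1 Index Utility

An *index utility* has the form $u(y)=g(\omega^\top y)$, where $g$ is nondecreasing and $\omega$ is a probability vector. Then $v_u$ is strictly increasing in $\omega^\top y$, so
$$
d_u(x)=\operatorname{sign}\big[\omega^\top\{Q(x,1)-Q(x,-1)\}\big]
$$
whatever $g$ is. This is the fixed-utility rule of Luckett et al. (2017). In particular, index utilities are never identified.

### 2.2 General Utility

For any utility, $D_u(y,y',s)$ is the inner product of $y-y'$ with the average of $\nabla v_u$ over the segment from $y'$ to $y$. A common nonlinear utility therefore produces decisions that look like those of a weighted average with patient-specific weights. Our results recover $u$ from the way these weights vary.

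Let $\xi\sim N(0,I)$, and let $\mathbf 1$ be the vector of ones. Define $\mathcal U_B$ to be the set of utilities with
$$
|u(y)|\le Be^{B\|y\|},\qquad \mathbb E\,u(\xi)=0,\qquad \mathbb E\,u(\mathbf 1+\xi)=1 .
$$
Every utility belongs to some $\mathcal U_B$ after a change of location and scale. Given estimators of the conditional mean and covariance, let $\widehat D_{u,n}(x)$ be the plug-in estimator of $D_u\{T(x)\}$, and let $\widehat d_{u,n}$ be its sign. Define
$$
\widehat u_n\in\operatorname*{arg\,max}_{u\in\mathcal U_B}\ \sum_{i=1}^n1\{A_i=\widehat d_{u,n}(X_i)\}.
$$
This maximizes the pseudo-likelihood of Luckett et al. (2017) over $\mathcal U_B$, under the working model that $\rho$ is a constant greater than $1/2$. The working model need not be correct.

## 3. Theoretical Results

Assumptions 1–3 hold throughout, and all proofs are in Appendix A. We consider two support conditions.

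**Assumption 4 (Varying variance).** There is a point $t_0=(y_0,y_0',s_0)$ with $D_0(t_0)=0$ such that, near $t_0$, the law of $T(X)$ dominates a positive multiple of Lebesgue measure on $\mathbb R^{2K+1}$.

**Assumption 5 (Constant variance).** $s(X)=s_0$ is constant. There is a point $t_0=(y_0,y_0',s_0)$ with $D_0(t_0)=0$ such that, near $(y_0,y_0')$, the law of $\{Q(X,1),Q(X,-1)\}$ dominates a positive multiple of Lebesgue measure on $\mathbb R^{2K}$.

**Remark 6.** Both conditions concern an arbitrarily small neighborhood of one point on the decision boundary. Suppose $T$ is continuously differentiable and $X$ has a positive continuous density near such a point. It then suffices that $T$ have rank $2K+1$ there under Assumption 4, or rank $2K$ under Assumption 5. For two outcomes, this calls for five or four continuous covariates, respectively.

To state the first result, use linear coordinates in which $\Sigma=I$. For $v=v_u$, define
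$$
\nu=\frac{\nabla v}{\|\nabla v\|},\qquad J=\frac{\partial\nu}{\partial y^\top},\qquad \kappa=J\nu,\qquad \alpha=-\frac{\nu^\top(\nabla^2v)\,\nu}{\|\nabla v\|}.
$$
The gradient and the Laplacian $\Delta$ always act on $y$. The vector $\nu$ gives the local weights on the outcomes, and it depends only on the indifference surfaces. The scalar $\alpha$ is the Arrow–Pratt coefficient of risk aversion of $v$ in the direction $\nu$.

**Theorem 7 (Identification with varying variance).** *Under Assumption 4, $u_0$ is identified if and only if it is not an index utility. If it is an index utility, the compatible utilities are exactly the index utilities with the same $\omega$. Moreover, every utility satisfies*
$$
\alpha\,\kappa=J\kappa-(I-\nu\nu^\top)\left(\partial_s\nu-\tfrac12\Delta\nu\right),\tag{1}
$$
*and, unless it is an index utility, $\kappa(\cdot,s_0)\neq0$ on a dense open set.*

Equation (1) expresses risk aversion in terms of the weights alone. It uses their derivative with respect to the variance, which is not available under Assumption 5. There we use instead that $v_0(\cdot,s_0)$ extends to an entire function on $\mathbb C^K$. Call a utility *analytic* if it agrees almost everywhere with a real-analytic function. A utility with a jump, a kink or a flat region is not analytic.

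**Theorem 8 (Identification with constant variance).** *Under Assumption 5, $u_0$ is identified provided that*

- *(a) it is not an index utility;*
- *(b) it is not analytic; and*
- *(c) the set $\{\zeta\in\mathbb C^K:\nabla v_0(\zeta,s_0)=0\}$ contains no complex hypersurface.*

For two outcomes, (c) says that two equations in two unknowns have only isolated solutions. The next result shows that the conditions are commonly met. In each case identification is against all utilities, not only those of the same form.

**Corollary 9.** *Conditions (a)–(c) hold for each of the following.*

- *(i) Every non-analytic additive utility $\sum_ku_k(y_k)$ with at least two nonconstant terms.*
- *(ii) $\psi(y)+c_1y_1+c_2y_2$, for any non-analytic utility $\psi$ and almost every $(c_1,c_2)\in(0,\infty)^2$.*
- *(iii) $\psi(y)+c_11\{y_1\ge a_1\}+c_21\{y_2\ge a_2\}$, for any utility $\psi$, any thresholds $a_1,a_2$, and almost every $(c_1,c_2)\in(0,\infty)^2$.*

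Part (iii) covers tables of scores for graded efficacy and toxicity, after an arbitrarily small perturbation.

We turn to estimation. To remove location and scale, define
$$
\bar v_u(y)=\frac{v_u(y,s_0)-v_u(0,s_0)}{v_u(\mathbf 1,s_0)-v_u(0,s_0)}.
$$
This is a cardinal quantity. When it lies in $[0,1]$, it is the probability that a standard gamble would elicit: mean outcome $y$ is as good as a lottery that gives mean $\mathbf 1$ with probability $\bar v_u(y)$ and mean $0$ otherwise.

**Assumption 10.** The following conditions hold.

1. $u_0\in\mathcal U_B$.
2. $T(X)$ takes values in a compact subset of $\mathbb R^{2K}\times(0,\infty)$. It has a bounded density, on $\mathbb R^{2K+1}$ under Assumption 4 and on $\mathbb R^{2K}$ under Assumption 5.
3. The estimators of the conditional mean and covariance have uniform error $O_P(r_n)$, where $n^{-1}\le r_n\to0$.

**Theorem 11 (Consistency and rate of convergence).** *Let Assumption 10 and one of Assumptions 4 and 5 hold. Fix $\eta\in(0,1)$ and $R<\infty$.*

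- *(i) $\operatorname{err}(\widehat u_n)=O_P(r_n^{1-\eta})$.*
- *(ii) If $u_0$ is identified, then $\int_{\|y\|\le R}|\widehat u_n-u_0|\,dy\to0$ in probability.*
- *(iii) If Assumption 4 holds and $u_0$ is not an index utility, then*
$$
\sup_{\|y\|\le R}|\bar v_{\widehat u_n}(y)-\bar v_{u_0}(y)|=O_P(r_n^{1-\eta}).
$$

Regular parametric outcome models give $r_n=n^{-1/2}$. If the outcome model is known, we may take $r_n=n^{-1}$. The ball in (iii) need not lie within the range of the observed means. The last result shows that (iii) has no analogue under constant variance.

**Theorem 12 (No polynomial rate with constant variance).** *Let Assumption 5 and part 2 of Assumption 10 hold. Suppose that $u_0\in\mathcal U_{B/2}$ and that $u_0(y)-c\mathbf 1^\top y$ is nondecreasing for some $c>0$. Then there are a constant $C$ and, for large $n$, identified utilities $u_n\in\mathcal U_B$ with*
$$
|\bar v_{u_n}(\mathbf 1/2)-\bar v_{u_0}(\mathbf 1/2)|\ge n^{-C/\log\log n},
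$$
*such that the total variation distance between the laws of the sample under $u_n$ and $u_0$ tends to zero. The two laws share the same covariate distribution, outcome model and $\rho$.*

Thus, under one of the two utilities, any estimator errs by at least half of this gap with probability at least $1/2-o(1)$.

**Remark 13.** Theorems 7 and 8 also hold under the model $\rho(x)=\operatorname{expit}(x^\top\beta)$ of Luckett et al. (2017), in which $\rho$ may fall below $1/2$. Suppose $\beta\ne0$ and that every hyperplane through the origin has probability zero under $X$. Then $|\mathbb E(A\mid X)|=|\tanh(X^\top\beta/2)|$ determines $\beta$, and hence $d_{u_0}$, up to a global sign. No utility has $d_u=-d_{u_0}$ near $t_0$, because every $D_u$ is strictly increasing as $y$ moves along $\mathbf 1$.

## 4. Examples

Take $K=2$ and $\Sigma=I$, and let $\Phi$ be the standard normal distribution function. Section 2.1 shows that condition (a) of Theorem 8 cannot be dropped. The first two examples show the same for (b) and (c).

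*A smooth utility.* Let $u=e^{y_1}+e^{y_2}$ and $u'=e^{2y_1}+2e^{1+y_1+y_2}+e^{2y_2}$. Then
$$
v_u=e^{s/2}(e^{y_1}+e^{y_2}),\qquad v_{u'}=e^{2s}\big(e^{2y_1}+2e^{1-s}e^{y_1+y_2}+e^{2y_2}\big).
$$
At $s=1$ we have $v_{u'}=e\,v_u^2$, so the two rules coincide, although $u$ satisfies (a) and (c). At any other variance the indifference curves differ.

*A kinked utility that is not identified.* Let
$$
u=\{2\Phi(y_1)-1\}_+\{2\Phi(y_2)-1\}_+,\qquad u'=\Phi(y_1)\Phi(y_2).
$$
For independent standard normal $\varepsilon$ and $\varepsilon'$,
$$
\mathbb E\{2\Phi(t+\varepsilon)-1\}_+=\Pr(\varepsilon'-\varepsilon\le t,\ -\varepsilon'-\varepsilon\le t)=\Phi(t/\sqrt2)^2 .
$$
Hence $v_u=v_{u'}^2$ at $s=1$, although $u$ satisfies (a) and (b).

*A kinked utility that is identified.* Let $u=y_1+y_2+\min(y_2,0)$, so that the second outcome counts double below a threshold. It is identified under either support condition, by Theorem 7 and Corollary 9(i). After normalization, Theorem 11(iii) applies when the variance varies and Theorem 12 applies when it does not.

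## 5. Discussion

Weighted averages suffice to describe the optimal rule for the treatments under study, but the decisions contain more information than that description uses. If variation in the weights comes from a common nonlinear utility, it can determine how that utility ranks all lotteries. The results can also be applied within subgroups that have different utilities.

The conclusions rely on clinicians responding correctly to each patient's outcome distribution more often than not, and on covariates that move the means under both treatments. Theorem 8 also relies heavily on normality, and Theorem 12 shows that it is statistically fragile. Theorem 7 extends to other error distributions, as shown in Appendix B.

We have not addressed the computation or finite sample performance of $\widehat u_n$. We also leave open the exact rate under constant variance, and whether two distinct variances always identify a utility that is not an index utility.

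## Appendix A: Proofs

Except in the proof of Corollary 9, we change coordinates linearly so that $\Sigma=I$ and $s_0=1$. Let $\mathbf e$ be the image of $\mathbf 1$. We write $v_u(y)$ for $v_u(y,1)$. The constants $c$ and $C$ may change from line to line, and probabilities are outer probabilities where necessary. Two auxiliary lemmas are proved at the end of this appendix.

**Preliminaries.** We use four facts.

**(F1)** The function $v_u$ is smooth and satisfies $\partial_sv_u=\frac12\Delta v_u$. Writing $v_u(\cdot)$ as a convolution with the normal density $\phi$ shows that it extends to an entire function with
$$
|v_u(y+iz)|\le C\exp\big(C\|y\|+\|z\|^2/2\big).\tag{2}
$$

**(F2)** If $|w(y)|\le Ce^{\|y\|^2/3}$ and $w*\phi=0$, then the Laplace transform of $w\phi$ vanishes, so $w=0$ almost everywhere. In particular, $v_u(\cdot)$ determines $u$.

**(F3)** In the original coordinates, each $\partial_kv_u$ is a Gaussian smoothing of the nonnegative measure $\partial_ku$, and these measures are not all zero. Hence $\mathbf e^\top\nabla v_u>0$ everywhere, and $\nabla v_u$ lies in a fixed cone $\mathcal C$ that is an invertible linear image of the nonnegative orthant.

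If $\nabla v_u(\cdot)$ has constant direction, then $v_u(\cdot)$ is invariant under translations orthogonal to that direction. By (F2) so is $u$, which is therefore an index utility.

**(F4)** Every sequence in $\mathcal U_B$ has a subsequence converging almost everywhere to a member of $\mathcal U_B$. This is Helly's diagonal argument, using that coordinatewise monotone functions are continuous almost everywhere. The normalization passes to the limit by dominated convergence. So do $v_u$ and all its derivatives, locally uniformly.

Consequently, on any compact set of $(y,s)$ with $s>0$, every derivative of $v_u$ is bounded and $\mathbf e^\top\nabla v_u$ is bounded away from zero, uniformly over $\mathcal U_B$. Under part 2 of Assumption 10, integrating along $\mathbf e$ gives
$$
\sup_{u\in\mathcal U_B}\Pr\big[|D_u\{T(X)\}|\le\delta\big]\le C\delta.\tag{3}
$$

We next extract the information in the decision boundary. Near $t_0$, write $y'=y_0'+w+r\mathbf e$ with $w\perp\mathbf e$. By (F3) and the implicit function theorem, the surface $D_0=0$ is the graph of a smooth function $r=r_0(y,w,s)$ over a small closed ball $W$ centered at $(y_0,0,1)$. Under Assumption 5, $s$ is held at $1$. Define on $W$
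$$
\Gamma_u(y,w,s)=v_u(y,s)-v_u(y',s),\qquad y'=y_0'+w+r_0(y,w,s)\,\mathbf e .
$$
Since $\nabla r_0=\nabla v_0(y,s)/\mathbf e^\top\nabla v_0(y',s)$, we have
$$
\nabla\Gamma_u=\nabla v_u(y,s)-\lambda_u\nabla v_0(y,s),\qquad \lambda_u=\frac{\mathbf e^\top\nabla v_u(y',s)}{\mathbf e^\top\nabla v_0(y',s)}>0.\tag{4}
$$
For fixed $(y,w,s)$, $D_0$ changes sign at $r=r_0$, whereas $D_u$ keeps the sign of $\Gamma_u$ for $|r-r_0|<|\Gamma_u|/C$. Within the neighborhood given by the support condition, the two signs therefore differ on an interval of length at least $\min(c,|\Gamma_u|/C)$. As $\Gamma_u$ is bounded,
$$
\int_W|\Gamma_u|\le C\operatorname{err}(u).\tag{5}
$$
By (F4), the constant is uniform over $u\in\mathcal U_B$.

If $\operatorname{err}(u)=0$, then (4) and (5) show that $\nabla v_u$ and $\nabla v_0$ are parallel near $(y_0,1)$. The $2\times2$ minors of this pair are entire in $y$, so they vanish identically. By (F3), we conclude that
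$$
\nu_u(y,s)=\nu_0(y,s)\quad\text{for all }y\in\mathbb R^K.\tag{6}
$$
This holds for all $s$ near $1$ under Assumption 4, and for $s=1$ under Assumption 5.

**Proof of Theorem 7.** Let $L=\|\nabla v\|$, $H=\nabla^2v$ and $\Pi=I-\nu\nu^\top$. Differentiation gives $J=\Pi H/L$ and
$$
\nabla\log L=H\nu/L=\kappa-\alpha\nu.\tag{7}
$$
Each component of $\nabla v=L\nu$ solves the heat equation, so
$$
0=(\partial_sL-\tfrac12\Delta L)\,\nu+L\,(\partial_s\nu-\tfrac12\Delta\nu)-J\nabla L .
$$
Multiply by $\Pi/L$, and use $\Pi\nu=0$, $\Pi J=J$ and (7). This gives
$$
\Pi(\partial_s\nu-\tfrac12\Delta\nu)=J\kappa-\alpha\kappa,
$$
which is (1).

If $\kappa(\cdot,1)$ vanishes identically, then $\nu(\cdot,1)$ is constant by Lemma 14, and the utility is an index utility by (F3). Otherwise $\kappa(\cdot,1)$, being real-analytic, is nonzero on a dense open set.

Now let $\operatorname{err}(u)=0$. If $u_0$ is an index utility, then (6) and (F3) show that $u$ is an index utility with the same weights. Section 2.1 gives the converse.

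If $u_0$ is not an index utility, choose a ball on which $\kappa_0(\cdot,1)\neq0$. By (6), $u$ and $u_0$ have the same $\kappa$ and the same right-hand side in (1). Hence they have the same $\alpha$ on the ball. By (7), $L_u/L_0$ is a constant $a>0$ there, so $v_u(\cdot)=av_0(\cdot)+b$ on the ball. Analyticity extends this to $\mathbb R^K$, and (F2) gives $u=au_0+b$. ∎

**Proof of Theorem 8.** Write $M(r,f)=\max_{\|\zeta\|\le r}|f(\zeta)|$. We use the following inequality, due to Pólya (1926) for $\theta=1/2$ and given in general by Clunie (1970). For each $\theta\in(0,1)$ there is $c_\theta>0$ such that all entire functions $g,h$ on $\mathbb C$ with $h(0)=0$ satisfy
$$
M(r,g\circ h)\ge M\{c_\theta M(\theta r,h),\,g\},\qquad r>0.\tag{8}
$$
Restricting to complex lines through the origin shows that (8) also holds when $h$ is entire on $\mathbb C^K$.

Let $\operatorname{err}(u)=0$. By (6) and analytic continuation, $dv_u\wedge dv_0=0$ on $\mathbb C^K$. Lemma 15 gives entire functions $f,g,h$ with
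$$
v_0=f\circ h,\qquad v_u=g\circ h .
$$
We may take $h(0)=0$.

*Step 1: $f$ is affine.* As $f$ is nonconstant, Cauchy's estimates give $M(R,f)\ge cR$ for $R\ge1$. By (2) and (8), $h$ has order at most two. The same then holds for its partial derivatives.

We have $\nabla v_0=f'(h)\nabla h$. The zero set of $f'\circ h$ is either empty or a hypersurface, so it is empty by (c). Thus $f'\circ h=e^q$ for an entire function $q$.

Choose $j$ and a point at which $\partial_jh\ne0$. On every complex line through that point, $e^q=\partial_jv_0/\partial_jh$ is an entire quotient of functions of order at most two, so it has order at most two. By Hadamard's theorem, $q$ is a polynomial of degree at most two on every such line. It is therefore such a polynomial on $\mathbb C^K$.

Differentiating $e^q=f'(h)$ gives $\nabla q=e^{-2q}f''(h)\nabla v_0$. On $\mathbb R^K$ the vector $\nabla v_0$ is real, so the gradients of $\operatorname{Re}q$ and $\operatorname{Im}q$ are real multiples of it.

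Suppose that one of these two polynomials, say $q_1$, is nonconstant. The range of $\nabla q_1$ is an affine subspace contained in $\mathcal C\cup(-\mathcal C)$. If it contained two linearly independent vectors, the line through them would avoid the origin. By connectedness, that line would lie entirely in $\mathcal C$ or entirely in $-\mathcal C$. This is impossible, because an orthant contains no line.

Hence $\nabla q_1$ is everywhere a multiple of one fixed vector. It is nonzero on a dense set, so $\nabla v_0$ has constant direction. By (F3), this contradicts (a). Therefore $q$ is constant and $f$ is affine.

*Step 2: $v_u$ is an affine function of $v_0$.* By Step 1, $v_u=F\circ v_0$ for an entire function $F$. Adding a constant to $u_0$, assume that $v_0(0)=0$.

Suppose $F$ is not affine. Then $M(R,F)\ge cR^2$ for $R\ge1$, and (2) and (8) give
$$
M(\theta r,v_0)^2\le C\exp(Cr+r^2/2).
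$$
Take $\theta=0.9$, so that $1/(4\theta^2)<1/3$. It follows that $|v_0(\zeta)|\le Ce^{\|\zeta\|^2/3}$ on $\mathbb C^K$.

Let $\varepsilon,\varepsilon'$ be independent $N(0,I)$ vectors, and put $w(\zeta)=\mathbb E\,v_0(\zeta+i\varepsilon)$. The bound shows that $w$ is entire and that $|w(y)|\le Ce^{\|y\|^2/3}$ for real $y$. It also justifies Fubini's theorem in
$$
(w*\phi)(y)=\mathbb E\,v_0(y+\varepsilon'+i\varepsilon)=v_0(y).
$$
The last equality is the mean value property, since the law of $\varepsilon'+i\varepsilon$ is invariant under multiplication by unit complex numbers. By (F2), $u_0=w$ almost everywhere, which contradicts (b).

So $v_u=av_0+b$. The constants are real, $a>0$ by (F3), and $u=au_0+b$ by (F2). ∎

**Proof of Corollary 9.** We work in the original coordinates.

(i) Suppose $u_1$ and $u_2$ are nonconstant. Then $\partial_1v$ and $\partial_2v$ are nonzero entire functions of $\zeta_1$ alone and $\zeta_2$ alone. Their common zero set is empty or has codimension two, which gives (c). If $u$ were an index utility, the nonzero functions among the $\partial_kv(y_k)$ would be proportional. They depend on different variables, so they would be constant. Then $u$ would be affine, contrary to (b).

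(ii) and (iii). We first check (c). In both cases
$$
\partial_kv=\partial_kv_\psi+c_kp_k,\qquad k=1,2,
$$
where $p_k$ is either $1$ or a normal density in $\zeta_k$, and so has no complex zeros. Put $G=(\partial_1v_\psi/p_1,\ \partial_2v_\psi/p_2)$. The set in (c) is contained in $\{G=-(c_1,c_2)\}$.

Suppose some $2\times2$ minor of the Jacobian of $G$ is not identically zero. If $G$ is constant on an irreducible hypersurface, the Jacobian has rank at most one there. That hypersurface is then a component of the zero set of the minor. There are countably many such components, so (c) fails for only countably many $(c_1,c_2)$.

Suppose instead that $dG_1\wedge dG_2=0$. Then either $G_1$ is constant, or Lemma 15 gives $G=(f,g)\circ h$ with $f$ nonconstant. In the latter case, $\{t:f(t)\in\mathbb R\}$ is a countable union of smooth arcs and points. In either case the range of $G$ meets $\mathbb R^2$ in a null set. This proves (c) for almost every $(c_1,c_2)$.

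In (ii), condition (b) is inherited from $\psi$, and $\nabla^2v_\psi$ is not identically zero. If $u$ is an index utility, this Hessian is everywhere a multiple of $\omega\omega^\top$, so $\psi$ determines $\omega$. The requirement that $\nabla v(0)$ be parallel to $\omega$ then confines $(c_1,c_2)$ to a line.

In (iii), the measure $\nabla u$ charges two nonparallel hyperplanes. This is impossible for an analytic utility or an index utility. ∎

**Proof of Theorem 11.** (i) Put $\delta=r_n^{1-\eta}$. Normal expectations of $u\in\mathcal U_B$ are uniformly Lipschitz on compact sets of means and positive definite covariances. So, with probability tending to one,
$$
\sup_{u\in\mathcal U_B}\sup_x|\widehat D_{u,n}(x)-D_u\{T(x)\}|\le\delta .
$$
By (F4), the functions $D_u$ are bounded in $C^m$, for every $m$, on a box containing the support of $T(X)$. They therefore have a uniform $\delta$-net $\{D_{u_j}\}_{j=0}^{N}$, with $u_j\in\mathcal U_B$, that includes $D_0$ and satisfies $\log(N+1)\le C\delta^{-\eta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $n\delta\ge r_n^{-\eta}$, we have $n\delta\to\infty$ and $\log(N+1)=o(n\delta)$.

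Define
$$
b_j=1\big[|D_{u_j}\{T(X)\}|\le2\delta\big],\qquad \ell_j=1\{A=d_{u_0}(X)\}-1\{A=d_{u_j}(X)\}.
$$
By (3), $\mathbb Eb_j\le C\delta$. By Assumption 3, $\mathbb E\ell_j\ge2\gamma\operatorname{err}(u_j)$, while $\mathbb E\ell_j^2=\operatorname{err}(u_j)$. Let $\mathbb E_n$ denote the sample mean. Bernstein's inequality and a union bound show that, with probability at least $1-2(N+1)e^{-cn\delta}$,
$$
\mathbb E_nb_j\le C\delta\quad\text{and}\quad\mathbb E_n\ell_j\ge\gamma\operatorname{err}(u_j)-\delta\qquad\text{for all }j.
$$
Choose $j$ with $D_{u_j}$ within $\delta$ of $D_{\widehat u_n}$. Where $b_j=0$, the rules $\widehat d_{\widehat u_n,n}$, $d_{\widehat u_n}$ and $d_{u_j}$ agree. Where $b_0=0$, the rules $\widehat d_{u_0,n}$ and $d_{u_0}$ agree. The definition of $\widehat u_n$ therefore gives $\mathbb E_n\ell_j\le\mathbb E_n(b_j+b_0)$. Hence $\operatorname{err}(u_j)\le C\delta$, and
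$$
\operatorname{err}(\widehat u_n)\le\operatorname{err}(u_j)+\mathbb Eb_j\le C\delta .
$$

(ii) By (F4), $\mathcal U_B$ is compact for local $L^1$ convergence. By (3), $\operatorname{err}$ is continuous on it. If $u_0$ is identified, the normalization makes $u_0$ the only zero of $\operatorname{err}$ in $\mathcal U_B$. The claim now follows from (i).

(iii) Call a quantity depending on $u\in\mathcal U_B$ *small* if, for every $\eta'\in(0,1)$, it is at most $C_{\eta'}\operatorname{err}(u)^{1-\eta'}$ uniformly in $u$. Part (i) holds for every $\eta$, so it suffices to show that $\sup_{\|y\|\le R}|\bar v_u-\bar v_{u_0}|$ is small. This supremum is bounded by (F4), so we may assume that $\operatorname{err}(u)$ is below any fixed constant.

By the Gagliardo–Nirenberg inequality, for each $\eta'$ there is an $m$ such that
$$
\|\Gamma\|_{C^3(W)}\le C\|\Gamma\|_{L^1(W)}^{1-\eta'}\|\Gamma\|_{C^m(W)}^{\eta'}
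$$
for all smooth $\Gamma$. Together with (5) and (F4), this shows that $\|\Gamma_u\|_{C^3(W)}$ is small.

Set $w=0$ in (4). The fields $\nabla v_u$ and $\lambda_u\nabla v_0$ are uniformly bounded in $C^2$, and their difference is small in $C^2$. They take values in a fixed compact convex subset of $\{z:\mathbf e^\top z>0\}$, on which $z\mapsto z/\|z\|$ is smooth. Hence $\nu_u-\nu_0$ is small in $C^2$ on a neighborhood of $(y_0,1)$.

Within that neighborhood, choose a closed ball $O$ of $y$-values on which $\kappa_0(\cdot,1)\ne0$. Let it have center $y_*$ and radius $r_*$. On $O$, $\|\kappa_u\|$ is bounded away from zero, so (1) shows that $\alpha_u-\alpha_0$ is small. By (7), so is $\nabla\log(L_u/L_0)$. Put
$$
a=\frac{L_u(y_*)}{L_0(y_*)},\qquad b=v_u(y_*)-av_0(y_*),\qquad E=v_u(\cdot)-av_0(\cdot)-b .
$$
Then $c\le a\le C$, $|b|\le C$, and $E$ is small on $O$.

By (2), $E$ is bounded on each compact subset of $\mathbb C^K$, uniformly in $u$. For a real unit vector $\tau$, apply the two-constants theorem to $t\mapsto E(y_*+t\tau)$ on the slit disc $\{|t|<\Lambda\}\setminus[-r_*,r_*]$. As $\Lambda\to\infty$, the harmonic measure of the slit tends to one uniformly on bounded sets. So, for every $R'$ and $\eta'$, a large enough $\Lambda$ gives
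$$
\sup_{\|y\|\le R'}|E|\le C\big(\sup_O|E|\big)^{1-\eta'}.
$$
Thus $E$ is small on every ball. The denominators in $\bar v_u$ are bounded away from zero by (F4), so $\bar v_u-\bar v_{u_0}$ is small on every ball as well. ∎

**Proof of Theorem 12.** Write $\bar v=\bar v_{u_0}$ and $g=\bar v(\bar v-1)$. Adding a small multiple of $g$ to $\bar v$ changes no decision on a compact set. We approximate $g$ very accurately by the smoothing of a function that is not too large.

For an integer $m$, let
$$
G(\zeta)=g(\sqrt m\arcsin\zeta_1,\dots,\sqrt m\arcsin\zeta_K).
$$
Since $|\arcsin|\le\pi/2$ on the unit disc, (2) shows that $G$ is bounded by $e^{Cm}$ on the unit polydisc. Its Taylor coefficients are real and obey the same bound. Let $g_m(y)$ be the Taylor polynomial of $G$ of total degree $m$, evaluated at $\zeta_k=\sin(y_k/\sqrt m)$.

Fix a ball $\{\|y\|\le R\}$ containing $\mathbf e$ and all values of $Q(X,\pm1)$. On this ball, for large $m$,
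$$
|g-g_m|\le e^{Cm}\sum_{j>m}(KR/\sqrt m)^j\le m^{-m/3}.
$$

The function $g_m$ is a combination of exponentials $e^{i\tau^\top y}$ with $\|\tau\|\le\sqrt m$, and the absolute values of its coefficients sum to at most $e^{Cm}$. Multiply each coefficient by $e^{\|\tau\|^2/2}$. This gives a real function $\psi_m$ with $\psi_m*\phi=g_m$ and $\|\psi_m\|_{C^1(\mathbb R^K)}\le e^{C_1m}$. Set
$$
\delta=e^{-(C_1+1)m},\qquad u=u_0+\delta\,\{v_0(\mathbf e)-v_0(0)\}\,\psi_m .
$$
The perturbation tends to zero in $C^1(\mathbb R^K)$. By the hypothesis on $u_0$, the function $u$ is therefore a utility for large $m$. On the support of $T(X)$,
$$
D_u=\big[1+\delta\{\bar v(y)+\bar v(y')-1\}\big]D_0+O(m^{-m/3}).
$$
By (3), $\operatorname{err}(u)\le Cm^{-m/3}$.

Take $m=\lceil4\log n/\log\log n\rceil$. The laws of one observation under $u$ and $u_0$ differ only where the two rules differ. So the total variation distance between the laws of the samples is at most $n\operatorname{err}(u)$, which tends to zero.

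Since $g(0)=g(\mathbf e)=0$,
$$
\bar v_u(\mathbf e/2)-\bar v(\mathbf e/2)=\delta\{g(\mathbf e/2)+o(1)\}.
$$
Here $g(\mathbf e/2)\ne0$ because $0<\bar v(\mathbf e/2)<1$. Also $\delta\ge n^{-C/\log\log n}$, which gives the stated gap.

Finally, add to $u$ two steps as in Corollary 9(iii), each of height at most $n^{-2}$, and normalize to obtain $u_n$. This preserves both conclusions. The normalizing map tends to the identity, so $u_n\in\mathcal U_B$ for large $n$. Since $D_{u_n}\to D_0$ uniformly near $t_0$, Assumption 5 holds for $u_n$, and $u_n$ is identified by Theorem 8. ∎

**Lemma 14.** *Let $v$ be smooth on $\mathbb R^K$ with nowhere vanishing gradient. If $\kappa\equiv0$, then $\nu$ is constant.*

**Proof.** Since $J\nu=0$, the matrix $J=J\Pi=\Pi H\Pi/L$ is symmetric. The integral curves of the unit field $\nu$ exist for all time and have acceleration $\kappa=0$. Hence $\nu\{y+t\nu(y)\}=\nu(y)$ for all real $t$. Differentiating in $y$ gives
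$$
J\{y+t\nu(y)\}\,\{I+tJ(y)\}=J(y).
$$
Suppose $J(y)z=\mu z$ with $\mu\ne0$ and $z\ne0$. Applying this identity to $z$ with $t=-1/\mu$ gives $0=\mu z$, a contradiction. So the symmetric matrix $J$ vanishes everywhere. ∎

The next lemma is a classical consequence of the factorization theory of Stein (1956). We include a proof of the form we need.

**Lemma 15.** *Let $v$ and $w$ be entire on $\mathbb C^K$, with $v$ nonconstant and $dv\wedge dw=0$. Then $v=f\circ h$ and $w=g\circ h$ for entire functions $h$ on $\mathbb C^K$ and $f,g$ on $\mathbb C$.*

**Proof.** Let $\Psi=(v,w)$. Fix a point $p$, and choose affine coordinates $(\zeta_1,\zeta')$ centered at $p$ in which $v(\cdot,0)$ is nonconstant. For $(c,\zeta')$ near $(v(p),0)$, the equation $v(\zeta_1,\zeta')=c$ has a fixed number of roots $z_1,\dots,z_m$ in a small disc, counted with multiplicity. The function
$$
P(c,b,\zeta')=\prod_{j=1}^m\{b-w(z_j,\zeta')\}
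$$
is holomorphic. On the dense open set where the roots are simple, for $l\ge2$,
$$
\frac{\partial}{\partial\zeta_l}\,w(z_j,\zeta')=\partial_lw-\partial_1w\,\frac{\partial_lv}{\partial_1v}=0 .
$$
So $P$ does not depend on $\zeta'$, and $P\circ\Psi=0$ near $p$. Some irreducible factor of the germ of $P$ then vanishes on $\Psi$. Thus $\Psi$ maps a neighborhood of $p$ into an irreducible germ $\mathcal H(p)$ of an analytic curve at $\Psi(p)$. This germ is unique, since distinct irreducible germs meet only at their base point and $\Psi$ is nowhere locally constant.

The irreducible curve germs in $\mathbb C^2$ form a Hausdorff complex manifold of dimension one, with injective Puiseux parametrizations as charts. This is Weierstrass's construction of analytic configurations (Weyl, 1955). The base point map $\beta$ to $\mathbb C^2$ is holomorphic, and $\Psi=\beta\circ\mathcal H$.

In the chart given by a parametrization $\pi$ of $\mathcal H(p)$, the map $\mathcal H$ is $\pi^{-1}\circ\Psi$. It is continuous, and it is holomorphic off the proper analytic set $\{\Psi=\Psi(p)\}$. By Riemann's extension theorem it is holomorphic.

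The component containing $\mathcal H(\mathbb C^K)$ carries a nonconstant holomorphic function, so its universal cover is the plane or the disc. As $\mathbb C^K$ is simply connected, $\mathcal H$ lifts to a nonconstant holomorphic map $h$ into this cover. Liouville's theorem excludes the disc. Take $(f,g)$ to be the covering map followed by $\beta$. ∎

## Appendix B: Non-normal Errors

**Proposition 16.** *Replace Assumption 2 by $Y=Q(X,A)+\sqrt{s(X)}\,\varepsilon$, where $\varepsilon$ is independent of $(X,A)$ and has any bounded distribution with mean zero and nonsingular covariance. Restrict attention to real-analytic utilities with nowhere vanishing gradient. Under Assumption 4, $u_0$ is identified within this class if and only if it is not an index utility.*

**Proof.** Index utilities are not identified, as in Section 2.1. For the converse, take $\operatorname{Cov}(\varepsilon)=I$. The function $(y,\sigma)\mapsto\mathbb E\,u(y+\sigma\varepsilon)$ is real-analytic on $\mathbb R^{K+1}$, and its derivative along $\mathbf e$ is positive.

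If $\operatorname{err}(u)=0$, then (4) and (5) show that $\nabla v_u$ and $\nabla v_0$ are parallel on an open set of $(y,\sigma)$. By analyticity, $\nu_u=\nu_0$ for all $y$ and all $s\ge0$.

Taylor's theorem gives
$$
\nabla v_u(y,s)=\nabla u(y)+\tfrac s2\Delta\nabla u(y)+o(s).
$$
So $\nabla v_u$ satisfies the heat equation at $s=0$, with a one-sided derivative in $s$. This is all that the derivation of (1) requires, and (1) therefore holds at $s=0$.

If $u_0$ is not an index utility, Lemma 14 applied to $u_0$ gives a ball on which $\kappa_0(\cdot,0)\ne0$. Equations (1) and (7) then yield $u=au_0+b$ on that ball, and analyticity extends the identity to $\mathbb R^K$. ∎
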